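# Hedging the Linear-Loss Assumption in Adversarial Low-Rank MDPs with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a learner in an adversarial low-rank MDP needs to know that its losses are linear. Under bandit feedback, the optimal regret scales as $\sqrt T$ for losses linear in an unknown feature and as $\sqrt{ST}$ for arbitrary losses, where $S$ is the number of states and $T$ the number of episodes. First, we give one model-based algorithm that attains both rates against an oblivious adversary, without being told which case holds. Next, we show that this is impossible against an adaptive adversary, and we determine the trade-off: regret $R$ on linear losses costs regret $ST/R$ on arbitrary ones. Finally, we show that it is also impossible for model-free learners, even against an oblivious adversary. For them, regret $R$ on linear losses forces regret $\Omega(\min\{T,S^2T/R^3\})$ on arbitrary ones. Our algorithms are computationally inefficient.

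## 1 Introduction

In a low-rank MDP, the transition factors as $P^\star(x'\mid x,a)=\phi^\star(x,a)^\top\mu^\star(x')$ through two unknown $d$-dimensional maps. Liu, Mhammedi, Wei and Zimmert (2024) introduced the version with adversarial losses and bandit feedback, and found two regimes. When the losses are linear in an unknown feature, the regret need not depend on the number of states $S$. Their rate of $T^{2/3}$ was later improved to $\sqrt T$ (Liu et al., 2025a). When the losses are arbitrary, regret of order $\sqrt{ST}$ is unavoidable, and tabular algorithms attain it (Kulkarni et al., 2026; Zhang, 2026b).

Linearity is a promise about the adversary, so no amount of prior knowledge of the dynamics can confirm it. A learner that relies on it may suffer linear regret when it fails. A learner that ignores it loses a factor $\sqrt S$ when it holds. This raises our question:

*Can one algorithm have $\sqrt T$ regret when the losses are linear, and $\sqrt{ST}$ regret when they are not?*

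Results on model selection suggest that it cannot. Generic ways of combining two bandit algorithms give the pair $(\sqrt T,\,S\sqrt T)$, whose second entry is vacuous once $S\ge\sqrt T$. For general nested policy classes, such a penalty is unavoidable (Marinov and Zimmert, 2021). We show that the answer here depends on the adversary and on what the learner knows about the transition. Table 1 summarizes the results, and Appendix A reviews related work.

**Table 1.** Regret of a single algorithm in the two regimes. Upper bounds omit factors $\mathrm{poly}(d,A,H,\log(|\Phi||\Upsilon|T))$.

| Adversary | Algorithm | Type | Linear losses | Arbitrary losses |
|---|---|---|---|---|
| Oblivious | Liu et al. (2024) | Model-based | $T^{2/3}$ | – |
| Oblivious | Liu et al. (2025a) | Model-based | $\sqrt T$ | – |
| Oblivious | Zhang (2026b) | Tabular | $\sqrt{ST}$ | $\sqrt{ST}$ |
| Oblivious | **Theorem 3.1** | Model-based | $\sqrt T$ | $\sqrt{ST}$ |
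| Adaptive | **Theorem 3.2** | Model-based | $R\in[\sqrt T,\sqrt{ST}]$ | $ST/R$ |
| Adaptive | **Lower bound** (Theorem 3.3) | Any | $R$ | $\Omega(\min\{T,ST/R\})$ |
| Oblivious | **Lower bound** (Theorem 4.1) | Model-free | $R$ | $\Omega(\min\{T,S^2T/R^3\})$ |

- **Both optimal rates against an oblivious adversary (Algorithm 3).** The algorithm plays as if the losses were linear, and audits this belief with a test whose sample size grows as $\sqrt S$. The main difficulty is to explore enough for all $A^{HS}$ deterministic policies while paying only for a small class. We do so by running a second online learner inside each set of policies that linear losses cannot tell apart.

- **The full trade-off against an adaptive adversary (Theorems 3.2 and 3.3).** An adversary who samples without replacement can make nonlinear losses look exactly like linear ones. This forces the product of the two regrets to be of order $ST$, and we match that bound.

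- **A separation between model-based and model-free learning (Theorem 4.1).** Without a class for $\mu^\star$, the audit is at least as hard as testing whether two unknown distributions are equal. At $S=T^{3/4}$, a model-free learner with $\sqrt T$ regret on linear losses has linear regret on arbitrary ones, whereas our model-based learner has $T^{7/8}$.

## 2 Preliminaries

The MDP has a state space $\mathcal X$ of size $S$, an action space $\mathcal A$ of size $A$, horizon $H\ge2$, and a fixed initial state $x_1$. A *cell* is a triple $z=(h,x,a)$, and $\mathcal Z$ is the set of all $N=HSA$ cells. We view a trajectory $\tau$ as a set of $H$ cells.

For a transition kernel $P$ and a Markov policy $\pi$, let $d^{P,\pi}(z)$ be the probability of visiting $z$, and let $d_h^{P,\pi}(x)=\sum_a d^{P,\pi}(h,x,a)$. We write $d^\pi=d^{P^\star,\pi}$. A *mixed policy* draws a Markov policy afresh in each episode, and its occupancy is the corresponding average. The policy $\pi\circ_h\mathrm{unif}$ follows $\pi$ before layer $h$ and acts uniformly from then on.

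In episode $t$, the learner runs a mixed policy $\pi^t$ and sees the loss $\ell^t\in[0,1]^{\mathcal Z}$ on the visited cells only. An *oblivious* adversary fixes all losses in advance. An *adaptive* adversary may choose $\ell^t$ based on the earlier trajectories. The regret is taken against all Markov policies:
$$\mathrm{Reg}_T=\sum_{t=1}^T\langle d^{\pi^t},\ell^t\rangle-\min_\pi\sum_{t=1}^T\langle d^\pi,\ell^t\rangle .$$

**Function approximation.** Outside Section 4, we use the model-based assumption of Liu et al. (2024).

**Assumption 2.1 (Model-based low-rank MDP).** The learner knows finite classes $\Phi$ and $\Upsilon$ of maps into $\mathbb R^d$. They satisfy $\|\phi_h(x,a)\|\le1$ and $\|\sum_xg(x)\mu_h(x)\|\le\sqrt d$ for all $g:\mathcal X\to[0,1]$. The true kernel $P^\star$ belongs to the set $\mathcal P$ of kernels of the form $P_h(x'\mid x,a)=\phi_h(x,a)^\top\mu_{h+1}(x')$ with $(\phi,\mu)\in\Phi\times\Upsilon$.

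**Definition 2.1 (Linear losses).** A loss sequence is *linear* if there is a $\phi\in\Phi$ such that $\ell^t(h,x,a)=\phi_h(x,a)^\top g^t_h$ with $\|g^t_h\|\le1$, for all $t,h,x,a$.

For a given algorithm and type of adversary, $R_{\rm lin}$ is the supremum of $\mathbb E[\mathrm{Reg}_T]$ over all admissible kernels and linear losses. Likewise, $R_{\rm arb}$ is the supremum over all admissible kernels and arbitrary losses. Thus $R_{\rm lin}\le R_{\rm arb}$. Our lower bounds also hold for the smaller pseudo-regret.

**Other notation.** We write $u\lesssim v$, or $u=O^*(v)$, if $u\le Cv$ for a fixed, computable polynomial $C$ in $d,A,H,\log(|\Phi||\Upsilon|T)$. This factor never depends on $S$ or on the tuning parameter $\gamma$. "With high probability" means with probability $1-O(1/T)$.

For nonnegative vectors, let $D(u,v)=\sum_z(\sqrt{u(z)}-\sqrt{v(z)})^2$. Then $\sqrt D$ is a metric, $D$ is jointly convex, and entrywise
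$$u\le 2v+2(\sqrt u-\sqrt v)^2. \tag{1}$$
For a kernel $P$, let $e_P(h,x,a)=D(P_h(\cdot\mid x,a),P^\star_h(\cdot\mid x,a))\in[0,2]$, with $e_P=0$ on layer $H$. We write $\langle\cdot,\cdot\rangle_{(h)}$ for the inner product restricted to layer $h$.

## 3 Model-based Algorithms for Possibly Nonlinear Losses

Fix $\kappa=2dAH$ and a parameter $\gamma\in[1/T,1/(2\kappa)]$. Set
$$\beta=2\log(H|\mathcal P|T),\qquad n_0=\lceil\gamma T\rceil,\qquad \varepsilon=\frac{8AH^3(\sqrt d+\beta)}{n_0},$$
$$K=7H^3\beta+40\kappa AH^3(\sqrt d+\beta).$$
Note that $K\lesssim1$ and $\varepsilon T\lesssim1/\gamma$.

### 3.1 Exploration Phase and Exponential Weights

Like the algorithms of Liu et al. (2024), ours opens with a reward-free phase. Its only purpose is to find a measure $\nu$ that nearly dominates every occupancy. This needs accuracy in squared Hellinger distance, which improves at the fast rate $1/n_0$. A phase of about $\sqrt T$ episodes is therefore enough.

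> **Algorithm 1: Exploration phase**
>
> 1. Let $\mathcal P_0=\mathcal P$, and let $J$ be the least positive integer with $J>1+dH\log_2(1+Jn_0^2)$.
> 2. For $j=1,\dots,J$:
>    - Choose $\pi_j$ maximizing $\max_{P,P'\in\mathcal P_{j-1}}D(d^{P,\pi},d^{P',\pi})$.
>    - For each $h<H$, run $\pi_j\circ_h\mathrm{unif}$ for $n_0$ episodes.
>    - Let $\mathcal P_j$ contain those $P\in\mathcal P_{j-1}$ whose log-likelihood on all layer-$h$ transitions so far is within $\beta$ of the maximum over $\mathcal P$, for every $h<H$. If there are none, let $\mathcal P_j=\mathcal P_{j-1}$.
> 3. Pick $\widehat P\in\mathcal P_J$, and take the policies $\pi_{h,1},\dots,\pi_{h,d}$ given by Lemma G.3 for $\widehat P$.
> 4. Return $\nu(h,x,a)=2\sum_id_h^{\widehat P,\pi_{h,i}}(x)$ and the uniform mixture $\pi_{\rm e}$ of the $dH$ policies $\pi_{h,i}\circ_h\mathrm{unif}$.

By construction, $\|\nu\|_1=\kappa$ and $d^{\widehat P,\pi_{\rm e}}\ge\nu/\kappa$.

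**Lemma 3.1.** Algorithm 1 uses $O^*(\gamma T)$ episodes. With high probability, every mixed policy $\pi$ satisfies
$$D(d^{\widehat P,\pi},d^\pi)\le\varepsilon\qquad\text{and}\qquad\|(d^\pi-\nu)_+\|_1\le2\varepsilon.$$

The second component is exponential weights over a finite set $\mathcal E$ of *experts*. In round $i$, expert $k$ proposes a Markov policy $\pi_i^k$, which may depend on the past. We allow noisy feedback. Round $i$ has a loss $\ell_i$ determined by the past, and on its trajectory $\tau_i$ the learner sees values $y_i(z)\in[0,1]$ with $\mathbb E[y_i(z)\mid\text{past},\tau_i]=\ell_i(z)$.

Vector operations are entrywise. Ratios with denominator $\bar w_i$ are set to zero on cells with $\nu(z)=0$.

> **Algorithm 2: Exponential weights with a coverage bonus**
>
> Input: experts $\mathcal E$, a prior $p_1$ on $\mathcal E$, and the output of Algorithm 1. Let $\eta=\gamma/H$. In round $i=1,2,\dots$:
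>
> 1. For each $h$, let $P_{i,h}$ be the posterior mean of $P_h$, under a uniform prior on $\mathcal P$, given the layer-$h$ transitions of rounds $1,\dots,i-1$.
> 2. Run the mixed policy $\rho_i=(1-\gamma\kappa)\sum_kp_i(k)\pi_i^k+\gamma\kappa\,\pi_{\rm e}$.
> 3. Define
> $$\bar w_i=\max\{d^{P_i,\rho_i},\gamma\nu\},\quad b_i=\frac{\gamma\nu}{\bar w_i},\quad \hat\ell_i=\frac{y_i\mathbf 1_{\tau_i}}{\bar w_i},\quad q_i(\pi)=\min\{d^{P_i,\pi},\nu\}.$$
> 4. Set $c_i(k)=\langle q_i(\pi_i^k),\hat\ell_i-7b_i\rangle$ and $p_{i+1}(k)\propto p_i(k)e^{-\eta c_i(k)}$.

Let $w_i=d^{\rho_i}$ be the true occupancy in round $i$, and put
$$G_t=\sum_{i\le t}\langle w_i,\ell_i\rangle,\qquad L_t=\sum_{i\le t}\ell_i,\qquad B_t=\sum_{i\le t}b_i .$$
The bonus $b_i\in[0,1]^{\mathcal Z}$ is large on cells that the learner rarely visits.

**Proposition 3.1.** For arbitrary, possibly adaptive losses, the following holds with high probability, for all $t\le T$ and $k\in\mathcal E$:
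$$G_t\le\sum_{i\le t}\langle d^{\pi_i^k},\ell_i-3b_i\rangle+\frac{2H}{\gamma}\log\frac1{p_1(k)}+O^*\Big(\gamma T+\frac1\gamma\Big).$$

Lemma 3.1 and Proposition 3.1 are proved in Appendices B and C.

### 3.2 Both Optimal Rates (Oblivious Adversary)

To see why both rates might be attainable, consider a region of $S$ states that looks worse than the alternatives by $\Delta$. A regret budget of $\sqrt T$ pays for $\sqrt T/\Delta$ visits. A nonlinearity of size $\epsilon\ge\Delta$ takes about $S/\epsilon^2$ visits to learn, but only about $\sqrt S/\epsilon^2$ visits to detect. It can therefore stay hidden only if $\epsilon$ is at most about $\sqrt{S/T}$, which costs regret $\sqrt{ST}$.

With adversarial losses there is no fixed $\Delta$. Different states can look bad at different times and recover later. We replace the gap by an invariant: *the learner is ahead of every policy $\pi$ by a multiple of $\langle d^\pi,B_t\rangle$*, which measures how poorly $\pi$ has been explored. Using linear policies as experts does not directly give this, since $B_t$ is not linear in any feature. Using all policies as experts costs $S/\gamma$.

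**Fiber experts.** Policies with the same expected features have the same value under every linear loss. An expert can move freely among them, and so collect the bonus, which is fully observed.

For $\phi\in\Phi$ and an occupancy $q$, let
$$\Psi_\phi(q)=\Big(\sum_{x,a}q(h,x,a)\phi_h(x,a)\Big)_{h\le H}\in[-1,1]^{dH}.$$
Cover $[-1,1]^{dH}$ by $(2T)^{dH}$ closed cubes of side $1/T$. For a triple $k=(P,\phi,\mathsf C)$ with $P\in\mathcal P$ and $\mathsf C$ one of these cubes, define the *fiber*
$$\mathcal Q_k=\{d^{P,\pi}:\ \pi\text{ Markov},\ \Psi_\phi(d^{P,\pi})\in\mathsf C\}.$$
It is compact and convex, because the occupancies of $P$ form a polytope.

There is one expert for each nonempty fiber. Let $\nu^P(z)=\max_\pi d^{P,\pi}(z)$. Expert $k$ starts at any $o_1^k\in\mathcal Q_k$, proposes a policy $\pi_i^k$ with $d^{P,\pi_i^k}=o_i^k$, and updates
$$o^k_{i+1}=\mathrm{Proj}_{\mathcal Q_k}\big(o^k_i+T^{-1/2}\nu^Pb_i\big).$$
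The projection uses the norm $(\sum_zu(z)^2/\nu^P(z))^{1/2}$ on the support of $\nu^P$.

**Lemma 3.2.** Run Algorithm 2 with at least half of the prior spread uniformly over the fiber experts. If the losses are linear, then with high probability, for all $t\le T$ and *all* Markov policies $\pi$,
$$G_t\le\langle d^\pi,L_t-3B_t\rangle+O^*(\gamma T+1/\gamma).$$

**The audit.** Let $\mathcal F\subset[0,1]^{\mathcal Z}$ be a $1/T$-net, in the sup norm, of the $[0,1]$-valued linear loss functions. A volume argument allows $|\mathcal F|\le|\Phi|(3T)^{dH}$. Let $m$ be the least odd integer above $6\log(|\mathcal F|T^2)$, and let $\theta=1/(40K)$.

We play in blocks of $m+1$ episodes, which receive the roles $0,1,\dots,m$ in uniformly random order. Let $\tau_{i,r}$ and $\ell_{i,r}$ be the trajectory and loss of role $r$ in block $i$. Let $\ell_i$ be the average loss of the block. Only role $0$ is shown to Algorithm 2, and $y_i=\ell_{i,0}$ is valid noisy feedback for $\ell_i$.

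The other roles estimate the distance from $L_t$ to the linear class. We measure it in the inner product
$$\langle u,v\rangle_t=\sum_{z:\nu(z)>0}\frac{u(z)v(z)}{V_t(z)},\qquad V_t=\sum_{i\le t}\frac1{\bar w_i}.$$
Note that $B_t=\gamma\nu V_t$. With independent coins $\chi_{i,r}\sim\mathrm{Ber}(\theta)$, define
$$X_{i,r}^f=\frac{\chi_{i,r}}{\theta}\cdot\frac{(\ell_{i,r}-f)\mathbf 1_{\tau_{i,r}}}{\bar w_i},\qquad U_t(f)=\operatorname*{median}_{1\le r\le m}\ \sum_{i,j\le t,\ i\ne j}\langle X_{i,r}^f,X_{j,r}^f\rangle_t .$$
Omitting the terms $i=j$ reduces the error from order $S$ to order $\sqrt S$. The coins ensure that most roles never record a cell whose visit probability was badly underestimated.

**Lemma 3.3.** Let $S\le T$ and let the adversary be oblivious. There is a known $\Gamma\lesssim\sqrt S$ such that, with high probability, for all $t$ and all $f\in\mathcal F$,
$$\tfrac14\|L_t-tf\|_t^2-\Gamma\ \le\ U_t(f)\ \le\ 3\|L_t-tf\|_t^2+\Gamma .$$

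> **Algorithm 3: Audited learner**
>
> Input: a fallback algorithm for arbitrary losses, and the constant $C_0=O^*(1)$ from Appendix D.3.
>
> 1. Run Algorithm 1. Start Algorithm 2 with the uniform prior on the fiber experts.
> 2. In block $t=1,2,\dots$:
>    - Run $\rho_t$ in all $m+1$ episodes, and pass role $0$ to Algorithm 2.
>    - Let $\widehat G_t$ be the total loss observed so far in role $0$. Call the block *certified* if some $f\in\mathcal F$ satisfies both
>    $$U_t(f)\le\Gamma+6H,\tag{C1}$$
>    $$\widehat G_t\le\min_\pi\sum_{i\le t}\langle q_i(\pi),f-2b_i\rangle+C_0(\gamma T+1/\gamma).\tag{C2}$$
>    - If the block is not certified, run the fallback in all remaining episodes.

**Theorem 3.1.** Let $S\le T$. Suppose the fallback has expected regret at most $R_{\rm tab}$ for every oblivious loss sequence of length at most $T$. Then, for a suitable $\gamma$, Algorithm 3 guarantees against oblivious adversaries that
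$$R_{\rm lin}\lesssim\sqrt T\qquad\text{and}\qquad R_{\rm arb}\le R_{\rm tab}+\sqrt{ST}+O^*(\sqrt T).$$
There is a fallback with $R_{\rm tab}\lesssim\sqrt{ST}$. Hence $R_{\rm lin}\lesssim\sqrt T$ and $R_{\rm arb}\lesssim\sqrt{ST}$ hold simultaneously.

The proof is in Appendix D. Both rates are optimal in $S$ and $T$, even for a learner that knows the regime. The first is the two-armed bandit lower bound, and the second is Theorem 3.3 of Liu et al. (2024). One may also use the fallback of Zhang (2026b), whose regret in our notation is $\widetilde O(H^{3/2}\sqrt{SAT})$ up to lower-order terms. The terms of $R_{\rm arb}$ that grow with $S$ are then free of $d$, $|\Phi|$ and $|\Upsilon|$.

### 3.3 The Optimal Trade-off (Adaptive Adversary)

Against an adaptive adversary, we drop the audit and split the prior.

**Theorem 3.2.** For every $R\in[\sqrt T,\sqrt{ST}]$, some algorithm guarantees $R_{\rm lin}\lesssim R$ and $R_{\rm arb}\lesssim ST/R$ against adaptive adversaries.

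The audit relies on the correlation between losses seen on two visits to the same cell. An adversary who observes the first visit can remove that correlation. In fact, such an adversary defeats every test.

**Theorem 3.3.** For every $S\ge2$, there is an MDP with $d=A=H=2$, known kernel and known feature, with the following property. If an algorithm has $R_{\rm lin}\le R$ against oblivious adversaries, then against adaptive adversaries
$$R_{\rm arb}\ge2^{-11}\,T\min\{1,(S-1)/R\}.$$

The proofs are in Appendices E and F.1. For a learner that knows the regime, the rates are $\sqrt T$ and $\sqrt{ST}$ against either type of adversary. Adaptivity changes the exponents only when the regime is unknown. At $S=\sqrt T$ and $R_{\rm lin}\lesssim\sqrt T$, it raises the best possible $R_{\rm arb}$ from $T^{3/4}$ to $T$, up to logarithmic factors in $T$.

## 4 A Lower Bound for Model-free Algorithms

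A model-free learner knows $\Phi$ but has no class for $\mu^\star$. The suprema defining $R_{\rm lin}$ and $R_{\rm arb}$ then range over all $\mu^\star$. Our audit weighs each cell by an estimate of its visit probability, which such a learner lacks. The next result shows that this is a real obstacle.

**Theorem 4.1.** There are absolute constants $c,S_0>0$ such that the following holds for every $S\ge S_0$. There is a class $\Phi=\{\phi^\star\}$ with $d=A=H=2$ for which every model-free algorithm satisfies, against oblivious adversaries,
$$R_{\rm arb}\ge c\,T\min\{1,\ S^2/R_{\rm lin}^3\}.$$

The proof is in Appendix F.2. If $R_{\rm lin}=\widetilde O(\sqrt T)$, the bound is $\widetilde\Omega(\min\{T,S^2/\sqrt T\})$. This exceeds $\sqrt{ST}$ by a power of $T$ whenever $S=T^\alpha$ with $2/3<\alpha<1$. The construction uses the fact that, in an MDP, the learner must pay even to observe states. This differs from contextual bandits, where contexts arrive whatever the learner does.

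## 5 Conclusion

A model-based learner facing an oblivious adversary can exploit linear losses and still keep the tabular rate when linearity fails. Neither of these two conditions can be dropped. Several questions remain open. We have no upper bound matching Theorem 4.1. Our algorithms are computationally inefficient, and we have not optimized their polynomial factors. Finally, we allow only the loss to be misspecified, while the transition class is always assumed correct.

## References

- Agarwal, Kakade, Krishnamurthy, Sun (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*.
- Agarwal, Luo, Neyshabur, Schapire (2017). Corralling a band of bandit algorithms. *COLT*.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Awerbuch, Kleinberg (2004). Adaptive routing with end-to-end feedback. *STOC*.
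- Beygelzimer, Langford, Li, Reyzin, Schapire (2011). Contextual bandit algorithms with supervised learning guarantees. *AISTATS*.
- Chan, Diakonikolas, Valiant, Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.
- Chatterji, Muthukumar, Bartlett (2020). OSOM: A simultaneously optimal algorithm for multi-armed and linear contextual bandits. arXiv:1905.10040.
- Foster, Kakade, Qian, Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Foster, Krishnamurthy, Luo (2019). Model selection for contextual bandits. arXiv:1906.00531.
- Foster, Krishnamurthy, Luo (2020). Open problem: Model selection for contextual bandits. arXiv:2006.10940.
- Goldreich, Ron (2000). On testing expansion in bounded-degree graphs. *ECCC*.
- Kong, Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Krishnamurthy, Propp, Athey (2021). Towards costless model selection in contextual bandits. arXiv:2106.06483.
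- Kulkarni, Nguyen, Chang, Dai (2026). Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214.
- Liu, Mhammedi, Wei, Zimmert (2024). Beating adversarial low-rank MDPs with unknown transition and bandit feedback. arXiv:2411.06739.
- Liu, Wei, Zimmert (2025a). Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974.
- Liu, Wei, Zimmert (2025b). An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882.
- Liu, Wei, Zhou (2026). A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801.
- Marinov, Zimmert (2021). The Pareto frontier of model selection for general contextual bandits. arXiv:2110.13282.
- Muthukumar, Krishnamurthy (2021). Universal and data-adaptive algorithms for model selection in linear contextual bandits. arXiv:2111.04688.
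- Pacchiano, Dann, Gentile (2022). Best of both worlds model selection. arXiv:2206.14912.
- Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*.
- Zhang (2026a). Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.
- Zhang (2026b). B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473.
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

# Appendices

## A Related Work

**Learning adversarial MDPs.** After Liu et al. (2024), Liu et al. (2025a) obtained model-based $\sqrt T$ regret for low-rank MDPs with linear losses. Liu et al. (2025b) treat model-free learning with known loss features, and Liu et al. (2026) give an efficient $\sqrt T$ algorithm for linear MDPs. Kulkarni et al. (2026) and Zhang (2026b) reach the $\sqrt{ST}$ rate in tabular MDPs. Each of these guarantees is for an algorithm configured for a loss class or policy class chosen in advance.

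**Model selection with bandit feedback.** Corralling (Agarwal et al., 2017) and nonuniform priors (see Foster et al., 2020) give trade-offs of the shape in Theorem 3.2. That theorem carries the prior method over to unknown low-rank transitions. Marinov and Zimmert (2021) prove lower bounds of this shape for nested policy classes, and Pacchiano et al. (2022) study related adversarial guarantees.

Our lower bounds borrow from Marinov and Zimmert the device of a safe action that reveals nothing. Their adaptive adversary controls the contexts and switches the best arm. Ours controls only the losses of a fixed, known MDP. Their bound and the algorithm of Zhang (2026a) separate oblivious from adaptive adversaries in a different adaptation problem, that of switching regret.

For stochastic contextual bandits, Foster et al. (2019) introduced the idea of detecting misspecification with fewer samples than learning needs, building on Kong and Valiant (2018). Their regret has $T^{2/3}$ dependence and requires an eigenvalue condition. Chatterji et al. (2020) and Krishnamurthy et al. (2021) obtain optimal rates under further assumptions, and Muthukumar and Krishnamurthy (2021) weaken the assumptions at the price of slower rates. Theorem 3.1 uses the same detection idea. It attains both optimal rates with adversarial losses, unknown dynamics, unknown features and no eigenvalue condition.

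**Techniques.** The statistic $U_t$ is a weighted collision statistic (Goldreich and Ron, 2000; Paninski, 2008). Inverse-probability bonuses in exponential weights come from Auer et al. (2002) and Beygelzimer et al. (2011), and Liu et al. (2024) use a bonus to absorb transition error. The likelihood arguments are standard (Agarwal et al., 2020; Foster et al., 2021). Liu et al. (2025b) group *transitions* by their expected features. We group *policies* in this way and learn the bonus within each group, which to our knowledge is new.

## B Proof of Lemma 3.1 (Exploration Phase)

Since $J\lesssim1$, the phase uses at most $JHn_0\lesssim\gamma T$ episodes.

Apply Lemma G.2 to each constant sequence $P\in\mathcal P$ and each layer, with $\delta=1/(H|\mathcal P|T)$. Write $\mathrm{LL}_h$ for the layer-$h$ log-likelihood and $w_s$ for the occupancy of episode $s$. With probability at least $1-1/T$, at all times,
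$$0\le\sum_s\langle w_s,e_P\rangle_{(h)}\le\mathrm{LL}_h(P^\star)-\mathrm{LL}_h(P)+\beta .$$
So $P^\star$ is never removed. Moreover, every $P\in\mathcal P_{j-1}$ satisfies $\sum_s\langle w_s,e_P\rangle_{(h)}\le2\beta$, where the sum runs over the first $j-1$ iterations.

For $2\le h<H$, define
$$u_{j,h}=\mathbb E^{\pi_j}[\phi^\star_{h-1}(x_{h-1},a_{h-1})],\qquad\Sigma_{j,h}=n_0^{-2}I+\sum_{i<j}u_{i,h}u_{i,h}^\top .$$
Whenever $\|u_{j,h}\|_{\Sigma_{j,h}^{-1}}>1$, the determinant at least doubles. For each $h$, this happens at most $d\log_2(1+Jn_0^2)$ times. By the choice of $J$, some $j\ge2$ has $\|u_{j,h}\|_{\Sigma_{j,h}^{-1}}\le1$ for all these $h$.

Fix this $j$, a kernel $P\in\mathcal P_{j-1}$, and a layer $2\le h<H$. Let
$$g(x)=\frac1{2A}\sum_ae_P(h,x,a)\in[0,1],\qquad\vartheta=\sum_xg(x)\mu_h^\star(x).$$
Then $u_{i,h}^\top\vartheta=\sum_xd_h^{\pi_i}(x)g(x)\ge0$. The episodes run with $\pi_i\circ_h\mathrm{unif}$ give $\sum_{i<j}u_{i,h}^\top\vartheta\le\beta/n_0$. Hence
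$$u_{j,h}^\top\vartheta\le\|\vartheta\|_{\Sigma_{j,h}}\le\frac{\sqrt d}{n_0}+\sum_{i<j}u_{i,h}^\top\vartheta\le\frac{\sqrt d+\beta}{n_0}.$$
It follows that $\langle d^{\pi_j},e_P\rangle_{(h)}\le2A(\sqrt d+\beta)/n_0$. The same bound holds for $h=1$, because $x_1$ is fixed and $j\ge2$.

By Lemma G.1, $D(d^{P,\pi_j},d^{\pi_j})\le\varepsilon/4$ for all $P\in\mathcal P_{j-1}$. By the triangle inequality, the maximum that defines $\pi_j$ is at most $\varepsilon$. Both $\widehat P$ and $P^\star$ lie in $\mathcal P_{j-1}$. This proves the first claim for Markov policies, and convexity extends it to mixed policies. The second claim follows from (1) and $2d^{\widehat P,\pi}\le\nu$. ∎

## C Proof of Proposition 3.1 (Exponential Weights)

Condition on an outcome of Algorithm 1 that satisfies Lemma 3.1. Define
$$s_i=|\sqrt{w_i}-\sqrt{\bar w_i}|,\qquad\xi_i=D(w_i,\bar w_i)+\langle\bar w_i,e_{P_i}\rangle .$$
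By (1), we have $\langle w_i,b_i\rangle\le2\gamma\kappa+2\xi_i$. Also, every $q$ with $0\le q\le\nu$ satisfies
$$q/\bar w_i\le1/\gamma\qquad\text{and}\qquad\gamma q^2/\bar w_i\le q\,b_i. \tag{2}$$

### C.1 Bounding the Transition Error

**Lemma C.1.** With high probability, $\sum_{i\le T}\xi_i\le K$.

**Proof.** The product of the posterior-mean likelihoods at layer $h$ equals the average likelihood over $\mathcal P$. It is therefore at least $1/|\mathcal P|$ times the likelihood of $P^\star$. Lemma G.2 with $\delta=1/(HT)$, summed over layers, gives $\sum_i\langle w_i,e_{P_i}\rangle\le H\beta$.

Let $\hat w_i=d^{P_i,\rho_i}$. On a cell where $\bar w_i=\hat w_i$ or $w_i\ge\bar w_i$, we have $s_i\le|\sqrt{w_i}-\sqrt{\hat w_i}|$. On any other cell,
$$\gamma\kappa\,d^{\pi_{\rm e}}\le w_i<\bar w_i=\gamma\nu\le\gamma\kappa\,d^{\widehat P,\pi_{\rm e}}.$$
Lemmas G.1 and 3.1 thus give $D(w_i,\bar w_i)\le H^2\langle w_i,e_{P_i}\rangle+\gamma\kappa\varepsilon$.

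By (1), $\langle\bar w_i,e_{P_i}\rangle\le2\langle w_i,e_{P_i}\rangle+4D(w_i,\bar w_i)$. Hence $\xi_i\le7H^2\langle w_i,e_{P_i}\rangle+5\gamma\kappa\varepsilon$. Summing over $i$ and using $n_0\ge\gamma T$ proves the claim. ∎

**Lemma C.2.** Let $\zeta_i=16H^2\xi_i/\gamma+24H\varepsilon$. For every policy $\pi$ and every $u$ with $\|u\|_\infty\le4$,
$$|\langle q_i(\pi)-d^\pi,u\rangle|\le\langle d^\pi,b_i\rangle+\zeta_i .$$
On the event of Lemma C.1, $\sum_i\zeta_i\lesssim1/\gamma$.

**Proof.** Let $q=\min\{d^\pi,\nu\}$, so that $\|d^\pi-q\|_1\le2\varepsilon$. Truncation at $\nu$ does not increase distances, so Lemma G.1 gives
$$\|q_i(\pi)-d^\pi\|_1\le\|d^{P_i,\pi}-d^\pi\|_1+2\varepsilon\le2H\langle q,\sqrt{e_{P_i}}\rangle+6H\varepsilon .$$
By AM–GM and (2),
$$2H\langle q,\sqrt{e_{P_i}}\rangle\le\frac\gamma4\sum_z\frac{q^2}{\bar w_i}+\frac{4H^2}\gamma\langle\bar w_i,e_{P_i}\rangle\le\frac14\langle d^\pi,b_i\rangle+\frac{4H^2\xi_i}\gamma .$$
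Multiplying by $4$ proves the inequality. The last claim follows from $K\lesssim1$ and $\varepsilon T\lesssim1/\gamma$. ∎

### C.2 Bounding the Loss Estimation Error

**Lemma C.3.** Let $(q_i)$ be any predictable sequence with $0\le q_i\le\nu$. With probability $1-\delta$, for all $t$,
$$\Big|\sum_{i\le t}\langle q_i,\hat\ell_i-\ell_i\rangle\Big|\le3\sum_{i\le t}\langle q_i,b_i\rangle+\frac{4\sum_{i\le t}\xi_i+H\log(2/\delta)}\gamma .$$

**Proof.** Write $\mathbb E_i$ for expectation given the past. We have $\mathbb E_i\hat\ell_i=\ell_iw_i/\bar w_i$ and $|w_i-\bar w_i|\le2s_i\sqrt{\bar w_i}+s_i^2$. By AM–GM and (2), the bias satisfies
$$|\langle q_i,\mathbb E_i\hat\ell_i-\ell_i\rangle|\le\sum_z\Big(\frac{2q_is_i}{\sqrt{\bar w_i}}+\frac{q_is_i^2}{\bar w_i}\Big)\le\langle q_i,b_i\rangle+\frac{2\xi_i}\gamma .$$
A trajectory has $H$ cells, so $\langle q_i,\hat\ell_i\rangle\in[0,H/\gamma]$. By Cauchy–Schwarz, (1) and (2),
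$$\mathbb E_i\langle q_i,\hat\ell_i\rangle^2\le H\sum_z\frac{w_iq_i^2}{\bar w_i^2}\le\frac H\gamma\Big(2\langle q_i,b_i\rangle+\frac{2\xi_i}\gamma\Big).$$
Apply Lemma G.4 with $B=H/\gamma$ to both signs of the centered variable, and add the bias. ∎

### C.3 Putting It All Together

Let $q_i^k=q_i(\pi_i^k)$ and $\bar q_i=\sum_kp_i(k)q_i^k$. Since $\gamma\kappa\le1/2$, we have
$$\bar q_i\le2\bar w_i,\qquad\langle\bar q_i,b_i\rangle\le2\gamma\kappa,\qquad\sum_kp_i(k)d^{\pi_i^k}\le2w_i .$$
We work on the event of Lemma C.1. We apply Lemma C.3 to $(\bar q_i)$ with $\delta=1/T$, and to each $(q_i^k)$ with $\delta=p_1(k)/T$.

**The learner's loss.** Lemma C.2, averaged over $k\sim p_i$, gives
$$\langle w_i,\ell_i\rangle\le\gamma\kappa H+\langle\bar q_i,\ell_i\rangle+2\langle w_i,b_i\rangle+\zeta_i .$$
Combining this with Lemma C.3 and the bounds on $\langle w_i,b_i\rangle$ and $\langle\bar q_i,b_i\rangle$,
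$$G_t\le\sum_{i\le t}\langle p_i,c_i\rangle+O^*(\gamma T+1/\gamma). \tag{3}$$

**The stability term.** Since $\kappa\ge4$, we have $\eta c_i(k)\ge-7\gamma\ge-1$, so Lemma G.5 applies. As $c_i(k)$ is a difference of two nonnegative numbers,
$$\eta\sum_kp_i(k)c_i(k)^2\le\eta H\sum_{z\in\tau_i}\frac{\nu\bar q_i}{\bar w_i^2}+49\eta H\langle\bar q_i,b_i\rangle\le2\sum_{z\in\tau_i}b_i(z)+98\gamma^2\kappa .$$
The variable $\sum_{z\in\tau_i}b_i(z)$ lies in $[0,H]$ and has conditional mean $\langle w_i,b_i\rangle$. By Lemma G.4 with $B=H$, its sum over $i$ is at most $4\gamma\kappa T+4K+H\log T$ with high probability. Therefore
$$\sum_{i\le t}\langle p_i,c_i\rangle\le\sum_{i\le t}c_i(k)+\frac H\gamma\log\frac1{p_1(k)}+O^*(\gamma T). \tag{4}$$

**The expert's loss.** Lemma C.3 gives
$$\sum_{i\le t}c_i(k)\le\sum_{i\le t}\langle q_i^k,\ell_i-4b_i\rangle+\frac{4K+H\log(2T/p_1(k))}\gamma .$$
By Lemma C.2, $\langle q_i^k,\ell_i-4b_i\rangle\le\langle d^{\pi_i^k},\ell_i-3b_i\rangle+\zeta_i$. Together with (3) and (4), this proves the proposition. ∎

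## D Proof of Theorem 3.1 (Model-Based, Oblivious Adversary)

We analyze the process that never switches to the fallback. It agrees with Algorithm 3 up to the switch.

### D.1 The Fiber Experts (Lemma 3.2)

Let $\phi$ be the loss feature. Block averages of the losses are also linear in $\phi$. Given $\pi$, choose $k=(P^\star,\phi,\mathsf C)$ with $d^\pi\in\mathcal Q_k$. This expert uses the true kernel, so $d^{\pi_i^k}=o_i^k$. The expected features of $o_i^k$ and $d^\pi$ lie in the same cube, and hence
$$|\langle o_i^k-d^\pi,\ell_i\rangle|\le H\sqrt d/T .$$

Let $\|\cdot\|$ be the norm used by the expert. The projection does not increase the distance to $d^\pi$, so
$$\|o_{i+1}^k-d^\pi\|^2\le\|o_i^k-d^\pi\|^2-\frac2{\sqrt T}\langle d^\pi-o_i^k,b_i\rangle+\frac{\|\nu^{P^\star}\|_1}T .$$
We have $\|o_1^k-d^\pi\|^2\le\|o_1^k-d^\pi\|_1\le2H$. Lemma G.3 gives $\|\nu^{P^\star}\|_1\le dAH$. Telescoping, as in Zinkevich (2003), yields $\sum_{i\le t}\langle d^\pi-o_i^k,b_i\rangle\le\kappa\sqrt T$. Thus
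$$\sum_{i\le t}\langle o_i^k,\ell_i-3b_i\rangle\le\langle d^\pi,L_t-3B_t\rangle+H\sqrt d+3\kappa\sqrt T .$$
There are at most $|\mathcal P||\Phi|(2T)^{dH}$ fibers, so $\log(1/p_1(k))\lesssim1$. Since $\sqrt T\le\gamma T+1/\gamma$, the lemma follows from Proposition 3.1. ∎

### D.2 Bounding the Error of the Audit (Lemma 3.3)

Since $\|\bar w_i\|_1\le H+\gamma\kappa\le2H$, the AM–HM inequality gives
$$\sum_{z:\nu(z)>0}\frac1{V_t(z)}\le\frac1{t^2}\sum_{i\le t}\|\bar w_i\|_1\le\frac{2H}t. \tag{5}$$
Let $L_{t,r}=\sum_{i\le t}\ell_{i,r}$ and $\iota=\log(2mNT^2)$. As $S\le T$, we have $\iota\lesssim1$. By Hoeffding's inequality over the random roles, with high probability $\|L_{t,r}-L_t\|_\infty\le\sqrt{t\iota}$ for all $t$ and all $r\ge1$. Then (5) gives $\|L_{t,r}-L_t\|_t^2\le2H\iota$.

Now condition on the exploration phase, all role assignments, and all role-$0$ episodes. These determine the event just described, the event of Lemma C.1, and every $w_i$, $\bar w_i$ and $V_t$. Assume both events hold. Because the adversary is oblivious, every $\ell_{i,r}$ is now fixed. The pairs $(\tau_{i,r},\chi_{i,r})$ with $r\ge1$ are independent, and $\tau_{i,r}$ has occupancy $w_i$. Fix $t$, $f$ and $r$.

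**Truncation.** Let $X_i=X_{i,r}^f\mathbf 1\{w_i\le4\bar w_i\}$. On cells with $w_i>4\bar w_i$, we have $w_i\le4s_i^2$. So $X_i\ne X_{i,r}^f$ for some $i$ with probability at most $4\theta K=0.1$.

**The mean.** Let
$$v_i=\mathbb EX_i=(\ell_{i,r}-f)\frac{w_i\mathbf 1\{w_i\le4\bar w_i\}}{\bar w_i},\qquad M=\sum_{i\le t}v_i .$$
Then $|v_i|\le4$. Checking the two cases of the indicator shows that, on the support of $\nu$,
$$|v_i-(\ell_{i,r}-f)|\le3s_i/\sqrt{\bar w_i}.$$
Cauchy–Schwarz over $i$ in each cell gives $\|M-(L_{t,r}-tf)\|_t^2\le9K$. With $a=3\sqrt K+\sqrt{2H\iota}$, we conclude that
$$\tfrac12\|L_t-tf\|_t^2-a^2\le\|M\|_t^2\le2\|L_t-tf\|_t^2+2a^2. \tag{6}$$

**The variance.** Put $Y_i=X_i-v_i$. Then
$$U:=\sum_{i\ne j}\langle X_i,X_j\rangle_t=\|M\|_t^2-\sum_i\|v_i\|_t^2+2\sum_i\langle Y_i,M-v_i\rangle_t+\sum_{i\ne j}\langle Y_i,Y_j\rangle_t .$$
By (5), $\sum_i\|v_i\|_t^2\le32H$. Each $X_i$ has at most $H$ nonzero entries, so for every fixed $u$,
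$$\mathbb EY_i(z)^2\le\frac4{\theta\bar w_i(z)},\qquad\mathbb E\langle Y_i,u\rangle_t^2\le\mathbb E\langle X_i,u\rangle_t^2\le\frac{4H}\theta\sum_z\frac{u^2}{\bar w_iV_t^2}. \tag{7}$$
The last two terms of $U$ are centered and uncorrelated. By (7) and (5), the linear term has variance at most
$$\frac{16H}\theta\sum_z\frac{2M^2+32}{V_t}\le\frac{32H}\theta\big(\|M\|_t^2+32H\big).$$
For the quadratic term, apply (7) conditionally on $Y_j$. Its variance is
$$2\sum_{i\ne j}\mathbb E\langle Y_i,Y_j\rangle_t^2\le\frac{32H}{\theta^2}\sum_z\sum_{i,j}\frac1{\bar w_i\bar w_jV_t^2}\le\frac{32HN}{\theta^2}.$$
By Chebyshev's inequality, AM–GM and $H\le\sqrt{HN}$, with probability at least $0.9$,
$$\big|U-\|M\|_t^2\big|\le\tfrac12\|M\|_t^2+320\sqrt{HN}/\theta .$$

**The median.** Set $\Gamma=3a^2+320\sqrt{HN}/\theta\lesssim\sqrt S$. By (6), the statistic of each role satisfies the claimed inequalities with probability at least $0.8$, independently across roles. By Hoeffding's inequality, the median fails with probability at most $e^{-0.18m}\le1/(|\mathcal F|T^2)$. A union bound over $t$ and $f$ completes the proof. ∎

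### D.3 Putting It All Together

Write $\mathsf r=\gamma T+1/\gamma$. We work on the high-probability events above. By Azuma's inequality, we may also assume that $|\widehat G_t-G_t|\lesssim\sqrt T$ for all $t$. The failure of these events adds $O(H)$ to the expected regret.

**Linear losses are always certified.** The average $L_t/t$ is linear, so some $f\in\mathcal F$ has $\|L_t-tf\|_\infty\le1$. By (5), $\|L_t-tf\|_t^2\le2H$, and Lemma 3.3 gives (C1). For every $\pi$, Lemmas 3.2 and C.2 give
$$\widehat G_t\le\sum_{i\le t}\langle d^\pi,f-3b_i\rangle+O^*(\mathsf r)\le\sum_{i\le t}\langle q_i(\pi),f-2b_i\rangle+O^*(\mathsf r).$$
Let $C_0$ be the constant in the last term. Then (C2) holds as well.

**A certified block implies small regret, for any losses.** Suppose $f$ certifies block $t$. By (C1) and Lemma 3.3, $\|L_t-tf\|_t^2\le8\Gamma+24H$. Fix $\pi$ and let $q=\min\{d^\pi,\nu\}$. By AM–GM and (2),
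$$\langle d^\pi,tf-L_t\rangle\le\gamma\sum_zq^2V_t+\frac{\|L_t-tf\|_t^2}{4\gamma}+2\varepsilon T\le\langle d^\pi,B_t\rangle+O^*(\sqrt S/\gamma).$$
By (C2) and Lemma C.2,
$$G_t\le\langle d^\pi,tf-B_t\rangle+O^*(\mathsf r).$$
When we add these two inequalities, the bonus cancels:
$$G_t-\langle d^\pi,L_t\rangle\lesssim\gamma T+\sqrt S/\gamma\qquad\text{for every }\pi. \tag{8}$$

**The regret.** Over the first $t$ blocks, the regret against $\pi$ equals $(m+1)(G_t-\langle d^\pi,L_t\rangle)$, and $m\lesssim1$. The exploration phase costs $O^*(\gamma T)$. One uncertified or incomplete block costs $O^*(1)$.

If the losses are linear, there is no switch, and Lemma 3.2 bounds the regret. For arbitrary losses, apply (8) to the last certified block before any switch. Given the history at the switch, the remaining losses are fixed, so the fallback adds at most $R_{\rm tab}$ in expectation. Hence, for some $1\le C\lesssim1$,
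$$R_{\rm lin}\le C(\gamma T+1/\gamma),\qquad R_{\rm arb}\le R_{\rm tab}+C(\gamma T+\sqrt S/\gamma).$$
The choice $\gamma=C/\sqrt T$ gives the two stated bounds. If this value exceeds $1/(2\kappa)$, then $HT\lesssim\sqrt T$ and they hold trivially.

**A fallback.** For a horizon $T'\le T$, run Algorithms 1 and 2 with $\gamma=\sqrt{S/T'}$, using the $A^{HS}$ deterministic policies as experts under a uniform prior. One of them is optimal in hindsight, so Proposition 3.1 gives expected regret $O^*(\sqrt{ST'})$. If $\gamma>1/(2\kappa)$, this bound is again trivial. ∎

## E Proof of Theorem 3.2 (Model-Based, Adaptive Adversary)

Take $\gamma=R/T$. If $\gamma>1/(2\kappa)$, then $HT\lesssim R\le ST/R$ and there is nothing to prove.

Otherwise, run Algorithms 1 and 2 with one episode per round. Spread half of the prior uniformly over the fiber experts, and half over the deterministic policies. Lemma 3.1, Proposition 3.1 and Lemma 3.2 do not use obliviousness. Lemma 3.2 gives $R_{\rm lin}\lesssim R+T/R\lesssim R$. Proposition 3.1, applied to the best deterministic policy, gives $R_{\rm arb}\lesssim R+ST/R\lesssim ST/R$. ∎

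## F Lower Bounds

Both proofs use the following MDP. Let $n=S-1$, $\mathcal X=\{0,1,\dots,n\}$, $\mathcal A=\{0,1\}$, $H=2$ and $x_1=0$.

- At layer 1, action $0$ has loss $\frac12-\Delta$ and leads to state $0$. Action $1$, called *entering*, has loss $0$ and leads to a state drawn from a distribution $\lambda$ on $[n]$.
- At layer 2, state $0$ has loss $0$. In state $x\in[n]$, action $a$ has loss $\mathbf 1\{a\ne Y_t(x)\}$, where the adversary chooses the bit $Y_t(x)$.

Let $\mathbf e_0,\mathbf e_1$ be the standard basis of $\mathbb R^2$. The features are
$$\phi_1^\star(x,a)=\mathbf e_a,\qquad\phi_2^\star(x,a)=\mathbf 1\{x\ne0\}\mathbf e_a,\qquad\mu_2^\star(x)=\mathbf 1\{x=0\}\mathbf e_0+\lambda(x)\mathbf e_1.$$
They satisfy the normalization of Assumption 2.1. The losses are linear whenever $Y_t(x)$ does not depend on $x$.

The *null adversary* uses one independent fair bit per episode for all states. It is a mixture of oblivious linear sequences, and under it every entry costs $\Delta$ in expectation. So the number $Q$ of entries satisfies
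$$\mathbb E_{\rm null}[Q]\le R_{\rm lin}/\Delta. \tag{9}$$

### F.1 Proof of Theorem 3.3 (Adaptive Adversary)

Let $\lambda$ be uniform, and set
$$\Delta=2^{-11}\min\{1,n/R\},\qquad k=\lceil4R/(\Delta n)\rceil.$$
Then $k\le1/(256\Delta^2)$.

**The adversary.** Each state $x\in[n]$ has an urn of $2k$ balls, labelled by independent fair bits. Let $Q_t(x)$ be the number of visits to $x$ before episode $t$.

- If $Q_t(x)<k$, the adversary picks a remaining ball uniformly at random and lets $Y_t(x)$ be its label. It removes this ball if and only if the learner visits $x$ in episode $t$.
- If $Q_t(x)\ge k$, it lets $Y_t(x)$ be a fresh fair bit.

Every bit the learner observes is one it has not seen before, selected independently of its value. The learner's history therefore has exactly the same law as under the null adversary. Its expected total loss is at least $(\frac12-\Delta)T$. By (9) and Markov's inequality,
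$$\frac1n\sum_x\Pr[Q_t(x)\ge k]\le\frac R{\Delta nk}\le\frac14. \tag{10}$$

**The comparator.** Encode the labels as $\pm1$. Let $F_t(x)$ be the mean label in the urn of $x$ before episode $t$, and let $\sigma_x$ be the sign of $F_1(x)$, with ties broken arbitrarily. The comparator enters and then plays the action corresponding to $\sigma_x$.

Whether $x$ is visited in episode $t$ does not depend on the ball picked in that episode. So, given the initial contents of the urns, $F_t(x)$ is a martingale. By Khintchine's inequality, a sum of $j$ independent signs has expected absolute value at least $\sqrt{j/2}$. Hence
$$\mathbb E[\sigma_xF_t(x)]=\mathbb E|F_1(x)|\ge\frac1{2\sqrt k}.$$
On the event $Q_t(x)\ge k$, the urn holds $k$ unseen balls. Given the learner's history, their labels are independent and fair, so $|F_t(x)|$ has conditional mean at most $1/\sqrt k$. The comparator's expected loss at $x$ in episode $t$ is therefore
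$$\frac12-\frac12\mathbb E\big[\sigma_xF_t(x)\mathbf 1\{Q_t(x)<k\}\big]\le\frac12-\frac{\frac12-\Pr[Q_t(x)\ge k]}{2\sqrt k}.$$
Averaging over $x$ with (10), its expected loss per episode is at most $\frac12-\frac1{8\sqrt k}\le\frac12-2\Delta$.

The expected regret against the comparator is thus at least $\Delta T$. The same holds for some realization of the adversary's randomness. Fixing that realization gives a deterministic adaptive adversary and a fixed comparator. ∎

### F.2 Proof of Theorem 4.1 (Model-Free)

We use the following lower bound for closeness testing.

**Lemma F.1 (Chan et al., 2014).** There are absolute constants $c_1,n_1>0$ and $\epsilon_1\in(0,1]$ such that the following holds for $n\ge n_1$ and $0<\epsilon\le\epsilon_1$. Suppose a tester draws samples from two unknown distributions $p,q$ on $[n]$, and distinguishes $p=q$ from $\|p-q\|_1\ge\epsilon$ with error at most $1/3$. Then it needs at least $c_1n^{2/3}\epsilon^{-4/3}$ samples.

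Fix a model-free algorithm and put $\Delta=6R_{\rm arb}/T>0$. If $8\Delta>\epsilon_1$, then $R_{\rm arb}\ge\epsilon_1T/48$ and we are done. Assume that $8\Delta\le\epsilon_1$.

Given $p$ and $q$, let $\lambda=(p+q)/2$. With independent uniform variables $\omega_t\in[0,1]$, let
$$Y_t(x)=\mathbf 1\Big\{\omega_t\le\frac{p(x)}{p(x)+q(x)}\Big\},$$
reading $0/0$ as $1/2$. This adversary is oblivious. An entry can be simulated with one sample: toss a fair bit $Y$, and draw $x$ from $p$ if $Y=1$ and from $q$ otherwise. Episodes without an entry need no samples.

The tester simulates the algorithm. It stops and answers "different" as soon as the algorithm attempts more than $3R_{\rm lin}/\Delta$ entries. If this never happens, it answers "equal".

- If $p=q$, the adversary is the null adversary. By (9) and Markov's inequality, the tester errs with probability at most $1/3$.
- If $\|p-q\|_1\ge8\Delta$, the best entering policy has expected loss $\frac12\sum_x\min\{p(x),q(x)\}\le\frac12-2\Delta$. Against this policy, an episode without an entry has expected regret at least $\Delta$, and an entry has nonnegative expected regret. So $\mathbb E[T-Q]\le R_{\rm arb}/\Delta=T/6$, and $\Pr[Q\le T/2]\le1/3$. Since $3R_{\rm lin}/\Delta\le T/2$, the tester again errs with probability at most $1/3$.

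Lemma F.1 now gives $3R_{\rm lin}/\Delta\ge c_1n^{2/3}(8\Delta)^{-4/3}$. Equivalently, $\Delta\ge(c_1/48)^3n^2/R_{\rm lin}^3$. Substituting $\Delta=6R_{\rm arb}/T$ and $n\ge S/2$ completes the proof. ∎

## G Helper Results

### G.1 Reinforcement Learning

**Lemma G.1.** For any kernel $P$ and any mixed policy $\pi$,
$$D(d^{P,\pi},d^\pi)\le H^2\langle d^\pi,e_P\rangle,\qquad\|d^{P,\pi}-d^\pi\|_1\le2H\big\langle d^\pi,\min\{1,\sqrt{e_P}\}\big\rangle .$$

**Proof.** Let $\mathbb Q_h$ be the joint law of the sampled policy and the trajectory when the first $h$ transitions use $P^\star$ and the rest use $P$. Consecutive laws differ in one transition, so $D(\mathbb Q_{h-1},\mathbb Q_h)=\langle d^\pi,e_P\rangle_{(h)}$. Since $\|p-q\|_1\le2\min\{1,\sqrt{D(p,q)}\}$ for distributions, we also have $\|\mathbb Q_{h-1}-\mathbb Q_h\|_1\le2\langle d^\pi,\min\{1,\sqrt{e_P}\}\rangle_{(h)}$.

Apply the triangle inequality, followed by Cauchy–Schwarz in the case of $D$. Finally, apply data processing to each of the $H$ layer marginals and sum. ∎

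**Lemma G.2.** Let $P_i$ be predictable kernels, and let $w_i$ be the occupancy of episode $i$ given the past. Fix $h<H$. With probability $1-\delta$, for all $t$,
$$\sum_{i\le t}\langle w_i,e_{P_i}\rangle_{(h)}\le\sum_{i\le t}\log\frac{P_h^\star(x^i_{h+1}\mid x_h^i,a_h^i)}{P_{i,h}(x^i_{h+1}\mid x_h^i,a_h^i)}+2\log\frac1\delta .$$

**Proof.** At the observed transition, $\sqrt{P_{i,h}/P_h^\star}$ has conditional mean $1-\frac12\langle w_i,e_{P_i}\rangle_{(h)}$. Hence $\prod_{i\le t}\sqrt{P_{i,h}/P_h^\star}\,\exp(\frac12\langle w_i,e_{P_i}\rangle_{(h)})$ is a nonnegative supermartingale. Apply Ville's inequality. ∎

**Lemma G.3.** For each $P\in\mathcal P$ and each $h$, there are policies $\pi_{h,1},\dots,\pi_{h,d}$ such that $d_h^{P,\pi}(x)\le\sum_id_h^{P,\pi_{h,i}}(x)$ for all $\pi$ and $x$.

**Proof.** The vectors $d_h^{P,\pi}$ form a compact set whose span has dimension at most $d$. Choose from this set a basis of maximal volume, that is, a barycentric spanner (Awerbuch and Kleinberg, 2004). By Cramer's rule, every member of the set has coefficients in $[-1,1]$ in this basis. The basis vectors are nonnegative, which gives the claim. Repeat a policy if the dimension is below $d$. ∎

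### G.2 Concentration and Online Learning

The last two lemmas are standard consequences of $e^u\le1+u+u^2$ for $u\le1$.

**Lemma G.4 (Freedman's inequality; see Beygelzimer et al., 2011).** Let $Z_i\le B$ be martingale differences. With probability $1-\delta$, for all $t$,
$$\sum_{i\le t}Z_i\le\frac1B\sum_{i\le t}\mathbb E_i[Z_i^2]+B\log\frac1\delta .$$
Uniformity in $t$ follows from Ville's inequality for the supermartingale $\exp\big(\sum_{i\le t}(Z_i/B-\mathbb E_i[Z_i^2]/B^2)\big)$.

**Lemma G.5 (Exponential weights; see Auer et al., 2002).** Suppose $p_{i+1}(k)\propto p_i(k)e^{-\eta c_i(k)}$ and $\eta c_i(k)\ge-1$ for all $i$ and $k$. Then, for all $t$ and $k$,
$$\sum_{i\le t}\big(\langle p_i,c_i\rangle-c_i(k)\big)\le\frac1\eta\log\frac1{p_1(k)}+\eta\sum_{i\le t}\sum_{k'}p_i(k')c_i(k')^2 .$$
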